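# The oracle complexity of approximate K-adaptability in stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic problems with $\ell$ scenarios in which $K$ solutions are prepared in advance and each scenario uses the best feasible one. Given an oracle that optimizes over any subset of scenarios, the problem is known to be polynomial when $d=\ell-K$ is fixed. We determine how many oracle calls can be saved by accepting an approximation, assuming nonnegative costs. For every fixed $d$ and every fixed ratio, we find the exact exponent of $\ell$. For fixed $0<\varepsilon<1$, all $K\ge 2$ and all sufficiently large $d$, we prove that
$$(K^2+2^d)\,K^{\lceil 1/\varepsilon\rceil-1}$$
calls are necessary and sufficient for ratio $1+\varepsilon$, up to factors polynomial in $d$. The lower bounds hold for randomized algorithms, even if only the objective is uncertain. The matching algorithms are deterministic and allow uncertain constraints. We also give lower bounds for algorithms that use the pricing problem of column generation, and for explicitly given linear programs.

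## I. INTRODUCTION

When the data of an optimization problem are revealed too late to solve it from scratch, one can prepare $K$ solutions and select one of them afterwards. This approach, called $K$-adaptability, is due to Bertsimas and Caramanis [3]. Its stochastic version was studied by Buchheim and Pruente [5] for uncertain objectives, where it is a segmentation problem in the sense of [9]. Malaguti, Monaci and Pruente [10] extended it to uncertain constraints.

Let $N=\{1,\dots,\ell\}$ be the set of scenarios. Scenario $j$ has a feasible set $X^j\subseteq\mathbb R^n$ and a cost vector $\xi^j$, already multiplied by its probability. The *Discrete Constrained Min-E-Min problem* (DCmEm) of [10] is
$$\mathrm{OPT}=\min_{|\mathcal X|\le K}\ \sum_{j\in N}\min\{\xi^{jT}x: x\in\mathcal X\cap X^j\}.$$
The cost of serving a subset $S\subseteq N$ with one solution is
$$c(S)=\min\Big\{\sum_{j\in S}\xi^{jT}x:\ x\in X^j \text{ for all } j\in S\Big\},\tag{1}$$
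with $c(S)=+\infty$ if there is no such $x$. We assume that every $c(\{j\})$ is finite and that finite minima are attained. Then OPT is the least total cost of a partition of $N$ into at most $K$ parts. Throughout, $d=\ell-K\ge1$.

The exact algorithm of [5, 10] enumerates partitions and calls a *subset oracle*, which returns the value and an optimal solution of (1). For fixed $d$ it examines $\Theta(\ell^{2d})$ partitions, involving $\Theta(\ell^{d+1})$ different subsets. It is also shown in [10] that an approximate oracle passes its guarantee on to the enumeration. This makes each call cheaper but leaves the number of calls unchanged. We ask how far that number can be reduced.

Let $\mathrm{WS}=\sum_j c(\{j\})$ be the wait-and-see value. The *regret* of a subset is
$$R(S)=c(S)-\sum_{j\in S}c(\{j\}),$$
and the regret $R(\mathcal P)$ of a partition is the sum over its parts. A partition into at most $K$ parts is *$\rho$-approximate* if
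$$R(\mathcal P)\le\rho\,(\mathrm{OPT}-\mathrm{WS}).$$
For nonnegative costs, this implies the usual guarantee that the cost is at most $\rho\,\mathrm{OPT}$. All our hard instances have nonnegative costs and $\mathrm{WS}=0$, so our bounds hold for both notions.

Measuring the distance from the partition into singletons is known as dual parameterization, and has been studied for exact coloring problems [2, 6]. There, a matching isolates a small set of relevant vertices, and our set $H$ in Section III is a weighted hypergraph version of this idea. Color coding [1] has been used to assemble the non-singleton clusters of a clustering in [8]. Our lower bounds use the classical method of hiding a subset. Nemhauser and Wolsey [12] used it to relate the number of queries to the best ratio in submodular maximization, and Buchheim [4] proved an oracle lower bound in robust optimization. We know of no earlier approximation scheme for (DCmEm) whose exponent is independent of $d$, and of no earlier tight trade-off between calls and accuracy for this problem.

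*a. Contributions* Put $\rho(d,1)=\infty$, and for $t\ge2$ put
$$\rho(d,t)=1+\frac{k}{k(t-1)+2},\qquad k=\Big\lfloor\frac{d-1}{t-1}\Big\rfloor.\tag{2}$$
Our first result is that, for fixed $d$ and $t\ge2$, ratio $\rho(d,t)$ is attainable with $O(\ell^t)$ calls, while every smaller ratio needs $\Omega(\ell^{t+1})$ calls. For $d=5$, for instance, the exponents $2,3,4,5,6$ give exactly the ratios $5/3,\ 4/3,\ 6/5,\ 7/6,\ 1$.

Our second result lets both $K$ and $d$ vary. Fix $0<\varepsilon<1$ and let $q=\lceil1/\varepsilon\rceil$. For $K\ge2$ and $d\ge d_0(\varepsilon)$, the number of calls needed for ratio $1+\varepsilon$ lies between
$$\Omega\big(K^{q+1}+2^d d^{-1/2}K^{q-1}\big)\quad\text{and}\quad O\big(K^{q+1}+2^d d^{O(1)}K^{q-1}\big).\tag{3}$$
All hidden constants depend only on $\varepsilon$.

Finally, we consider stronger forms of access to the instance. For $\varepsilon<1/6$ and $d\ge q-4$, even with an exact oracle for the root-node pricing problem of [10], one needs $\Omega(K^{q-3})$ calls. For explicit linear programs and fixed $d$, improving any of the exponents $3,4,\dots$ in the first result would give an exponential speed-up for the satisfiability of general Boolean circuits.

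*b. Outline* Section II proves the lower bounds. Section III gives the algorithms and combines them with these bounds. Section IV lists some remaining questions.

## II. COMPLEXITY RESULTS

### A. Instances with a hidden subset

In Sections II A–D all scenarios have the same feasible set $X$. The algorithm knows the cost vectors and accesses $X$ through a *linear oracle*. For any $y\in\mathbb R^n$, this oracle minimizes $y^Tx$ over $X$ or reports unboundedness, so it can simulate the subset oracle.

Algorithms may be randomized. They must succeed with probability at least $1/2$ on every instance, however the oracle breaks ties, and we count their calls in the worst case. We let them output a partition, since any $K$ feasible solutions define one of no larger cost without further calls.

Take $n=\ell$ and let $\xi^j$ be the $j$-th unit vector. Write $v(S,w,M)$ for the vector equal to $w_j$ at $j\in S$ and to $M$ elsewhere. A scalar $w$ stands for a constant vector. For a finite set $V\subseteq\mathbb R^\ell_+$ let
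$$X(V)=\operatorname{conv}V+\mathbb R_+^\ell,\qquad\text{so that}\qquad c(S)=\min_{v\in V}\sum_{j\in S}v_j .$$

Each construction specifies a base set $V_0$, a family of *candidates* $T\subseteq N$, and a vector $v^T$ for each candidate. Instance $I_T$ has feasible set $X(V_0\cup\{v^T\})$. The base set always includes
$$V_M=\{v(\{j\},0,M):j\in N\}.$$
These vectors give $\mathrm{WS}=0$, and they cost at least $M$ on every subset with two or more scenarios.

A query *exposes* $T$ if its optimal value on $I_T$ differs from its optimal value on $X(V_0)$. A linear query $y$ with a negative entry is unbounded in both cases. Thus $y$ exposes $T$ only if $y\ge0$ and $y^Tv^T<y^Tv$ for all $v\in V_0$.

**Lemma 1.** Suppose that each query exposes at most a fraction $p$ of the candidates, and that each partition is $\rho$-approximate for at most a fraction $p$ of the instances $I_T$. Then ratio $\rho$ requires at least $1/(2p)-1$ calls.

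*Proof.* Fix an answer on $X(V_0)$ for every query. On $I_T$, let the oracle give this answer unless the query exposes $T$.

Take an algorithm making at most $Q$ calls, fix its random bits, and run it for at most $Q$ calls with the base answers. This determines at most $Q$ queries and at most one output. The algorithm succeeds on $I_T$ only if one of these queries exposes $T$, or this output is $\rho$-approximate for $I_T$. Averaging over $T$ and the random bits gives $(Q+1)p\ge1/2$. □

We may add scenarios with zero cost vector and feasible set $X$. This increases $d$, preserves $K$, OPT and WS, and reveals nothing about $X$. Hence every bound below extends to larger $d$. We call this *padding*.

### B. Dependence on the number of solutions

**Theorem 1.** Fix $d,t\ge1$ and $1\le\rho<\rho(d,t)$. Finding a $\rho$-approximate partition requires $\Omega(K^{t+1})$ calls to the linear oracle.

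*Proof.* If $t=1$, let $m=2$. Otherwise let $m=k(t-1)+2$ with $k$ as in (2), and note that $k\ge1$ because $\rho(d,t)>1$. In both cases $t+1\le m\le d+1$. By padding, it suffices to treat $\ell=K+m-1$.

Choose $M>\rho m$. The candidates are the $m$-subsets of $N$, and
$$V_0=V_M\cup\{v(S,1,M):|S|=t\},\qquad v^T=v(T,1,M\ell+1).$$

Consider a query $y\ge0$ and sort its entries in nonincreasing order. Let $J'$ and $J$ consist of the first $t$ and the first $t+1$ indices, and let $y_*$ be the $(t+1)$-st entry. If $J\not\subseteq T$, then
$$y^Tv^T\ \ge\ \sum_{j\in J'}y_j+M\ell\,y_*\ \ge\ y^Tv(J',1,M).\tag{4}$$
So $y$ exposes only candidates containing $J$. These form a fraction $p=\binom m{t+1}\big/\binom \ell{t+1}$ of all candidates.

In $I_T$, the set $T$ and the remaining singletons form $K$ parts of total cost at most $m$. A $\rho$-approximate partition therefore costs at most $\rho m<M$. It follows that each of its non-singleton parts $S$ costs at least $|S|$, and that each part with more than $t$ scenarios lies in $T$.

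We claim that a part with more than $t$ scenarios exists. For $t=1$ this follows from $\ell>K$. For $t\ge2$, the parts satisfy
$$\sum_S(|S|-1)\ge m-1=k(t-1)+1.$$
If all had size at most $t$, there would be at least $k+1$ non-singleton parts, covering at least $m+k$ scenarios. The cost would be at least $m+k=\rho(d,t)\,m>\rho m$, a contradiction.

Thus a fixed partition is $\rho$-approximate only for candidates containing some fixed $(t+1)$-set. Lemma 1 applies with $p=O(K^{-t-1})$. □

### C. Dependence on $\ell-K$

**Theorem 2.** Fix an integer $u\ge1$ and $1\le\rho<1+1/u$. For $K\ge2$ and $d\ge u+1$, finding a $\rho$-approximate partition requires $\Omega(2^dd^{-1/2}K^u)-1$ calls to the linear oracle.

*Proof.* Let $h=\lfloor(d-u+1)/2\rfloor$. Take the disjoint union
$$N=D\cup\{j_0\}\cup E,\qquad |D|=2h,\quad |E|=K-2+u.$$
Here $\ell-K=2h+u-1\le d$, which suffices by padding. Let $M=u+1$, and let $w$ equal $1$ on $E$ and $0$ elsewhere.

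A candidate consists of $h$ scenarios of $D$ and $u$ scenarios of $E$. Let $\mathcal D$ consist of all proper subsets of candidates, together with all subsets of $D\cup\{j_0\}$ having at most $h$ scenarios in $D$. Set
$$V_0=V_M\cup\{v(S,w,M):S\in\mathcal D\},\qquad v^T=v(T,w,2M).$$
For distinct candidates $T,T'$ we have $T\cap T'\in\mathcal D$ and, coordinatewise,
$$\tfrac12(v^T+v^{T'})\ge v(T\cap T',w,M).$$
Hence no query exposes two candidates.

In $I_T$, the sets $T$ and $\{j_0\}\cup(D\setminus T)$, with the singletons of $E\setminus T$, form $K$ parts of total cost $u$. A $\rho$-approximate partition therefore costs less than $u+1=M$. All its parts then belong to $\mathcal D\cup\{T\}$, and its cost is the number of scenarios of $E$ in non-singleton parts. So at least $K-2$ parts are singletons of $E$.

No part contains more than $h$ scenarios of $D$. There are thus exactly two other parts, each with $h$ scenarios of $D$, and together they contain $u$ scenarios of $E$. The one containing $j_0$ avoids $E$. The other is therefore a candidate, and must equal $T$.

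So each partition is $\rho$-approximate for at most one candidate. Lemma 1 applies with
$$1/p=\binom{2h}h\binom{K-2+u}{u}=\Omega(2^dd^{-1/2}K^u).\qquad\square$$

### D. The pricing problem

The column generation method of [10] uses a stronger subproblem than (1). Given $\lambda\in\mathbb R^\ell$, the *pricing oracle* returns a pair $(S,x)$, with $x$ feasible for all scenarios in $S$, that maximizes $\sum_{j\in S}(\lambda_j-\xi^{jT}x)$. This is the pricing problem at the root node, without branching constraints.

**Theorem 3.** Fix an integer $m\ge4$ and $1\le\rho<1+1/(m+2)$. For $d\ge m-1$, finding a $\rho$-approximate partition requires $\Omega(K^m)$ calls, even if both the linear and the pricing oracle are available.

*Proof.* By padding, assume $\ell=K+m-1$. Put
$$\theta=\frac1{m+2},\qquad \eta=\frac2{(m+1)(m+2)},\qquad M=m+1.$$
The candidates are the $m$-subsets of $N$, with $v^T=v(T,1,M\ell+1)$. The base set is
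$$V_0=V_M\cup\{v(S,1-\eta,M):|S|=m-1\}\cup\{(1+\theta)\mathbf 1\}.$$
By (4) with $t=m-1$, a linear query exposes at most one candidate.

The pricing value of a vector $v$ is $\varphi(v)=\sum_j(\lambda_j-v_j)_+$. Suppose that $\lambda$ exposes $T$, so that $\varphi(v^T)>\varphi(v)$ for all $v\in V_0$. For $j\in T$, comparison with $v(T\setminus\{j\},1-\eta,M)$ gives
$$(\lambda_j-1)_+>\sum_{i\in T\setminus\{j\}}\big[(\lambda_i-1+\eta)_+-(\lambda_i-1)_+\big]\ge0 .$$
Hence all prices on $T$ exceed $1$, and each bracket equals $\eta$. Therefore
$$T\subseteq J:=\{i:\lambda_i>1+(m-1)\eta\}.$$

Now replace $v^T$ by $(1+\theta)\mathbf 1$. The terms of $\varphi$ on $T$ lose at most $m\theta$ in total, and no other term decreases. Each term on $J\setminus T$ gains at least
$$(m-1)\eta-\theta=\frac{m-3}{(m+1)(m+2)}.$$
Thus $|J\setminus T|<m(m+1)/(m-3)\le5m$. Since $J$ depends only on $\lambda$, the query exposes at most $\binom{6m}m$ candidates.

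Finally, $\mathrm{OPT}\le m$, so a $\rho$-approximate partition costs less than
$$m(1+\theta)=(m+1)(1-\eta)<M.$$
Each of its non-singleton parts $S$ then costs at least $(1-\eta)|S|$, so these parts cover at most $m$ scenarios. As $\ell-K=m-1$, there is exactly one such part, and it has size $m$. Every $m$-set other than $T$ costs at least $m(1+\theta)$, so this part is $T$. Lemma 1 applies with $p=\binom{6m}m/\binom\ell m$. □

For $0<\varepsilon<1/6$ and $q=\lceil1/\varepsilon\rceil$, the choice $m=q-3$ gives the bound stated in the introduction.

### E. Explicit linear programs

We now let the algorithm read the instance. Each scenario is a linear program of encoding length at most $\sigma$.

**Theorem 4.** Fix $d\ge1$, $t\ge2$, $1\le\rho<\rho(d,t)$ and $0<\delta\le1$. Suppose that a $\rho$-approximate partition can be found in time $\ell^{t+1-\delta}\sigma^{O(1)}$. Then the satisfiability of a Boolean circuit $\Gamma$ with $\nu$ inputs can be decided in time $2^{(1-\delta/(t+1))\nu}|\Gamma|^{O(1)}$.

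*Proof.* Take $k$ and $m$ as in Theorem 1. After adding a bounded number of unused inputs, assume $\nu=(t+1)\beta$ with $2^\beta\ge m$. Fix distinct points $a_1,\dots,a_m$ of the field $\mathbb F$ with $2^\beta$ elements, and read an input of $\Gamma$ as a polynomial over $\mathbb F$ of degree at most $t$.

For each $(t+1)$-set $J\subseteq\{1,\dots,m\}$, build a circuit $\Gamma_J$ of AND and NOT gates. It receives values $(y_i)_{i\in J}$, interpolates the polynomial $f$ with $f(a_i)=y_i$ for $i\in J$, and outputs $\Gamma(f)$.

Define a polytope with all variables in $[0,1]$. The variables are $x_0$, scalars $z_i$ and blocks $y_i\in[0,1]^\beta$ for $i=1,\dots,m$, and one variable per gate. A NOT gate gives $g=1-g'$. An AND gate gives $g\le g'$, $g\le g''$ and $g\ge g'+g''-1$. These constraints are satisfiable for all inputs, and force the correct gate values for binary inputs. With $g_J$ denoting the output of $\Gamma_J$, add
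$$g_J\ge\sum_{i\in J}z_i-t\quad\text{for all }J,\qquad x_0\ge z_i+z_{i'}-1\quad\text{for all }i\ne i'.$$

There is one scenario for each pair $(i,v)\in\{1,\dots,m\}\times\mathbb F$. It fixes $z_i=1$, fixes $y_i$ to the bits of $v$, and has objective $x_0$. Set $K=m2^\beta-m+1$, and pad to reach the given $d$. Among the original scenarios, singletons cost $0$ and every larger feasible subset $S$ costs $|S|$.

If $\Gamma(f)=1$, the $m$ scenarios $(i,f(a_i))$ have a common feasible point, so $\mathrm{OPT}\le m$.

If $\Gamma$ is unsatisfiable, no $t+1$ original scenarios have a common feasible point. Indeed, their indices $i$ would have to be distinct, and for the resulting set $J$ they would force both $g_J=0$ and $g_J\ge1$. The count in Theorem 1 then gives $\mathrm{OPT}\ge m+k>\rho m$.

Hence $\Gamma$ is satisfiable exactly when the algorithm returns a partition of cost at most $\rho m$. Building the instance and evaluating the output take time $2^\beta|\Gamma|^{O(1)}$, and $\ell=O(2^\beta)$. □

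**Corollary 1.** For explicit linear programs, the decision version of (DCmEm) is W[P]-complete with parameter $d$. Unless FPT = W[P], ratio $1+\varepsilon$ cannot be attained in time $F(d,\varepsilon)(\ell\sigma)^{C}$ with $F$ computable and $C$ an absolute constant.

*Proof.* For membership, guess the non-singleton parts of a partition into exactly $K$ parts. They cover at most $2d$ scenarios, so $O(d\log\ell)$ bits suffice, and the cost is computable in polynomial time.

Satisfiability of circuits with $m\lceil\log_2|\Gamma|\rceil$ inputs is W[P]-complete with parameter $m$; see [7]. We may assume $3\le m\le|\Gamma|$. Use the construction above with $d=t=m-1$. There is only one set $J$, so the construction takes polynomial time. It separates $\mathrm{OPT}\le m$ from $\mathrm{OPT}\ge m+1$, and ratio $1+1/(m+1)$ distinguishes these cases. □

## III. APPROXIMATION ALGORITHMS

We return to general feasible sets $X^j$ and use only the subset oracle. No assumption on the signs of the costs is needed.

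### A. Shares and restricted problems

Suppose that $R(S)<\infty$ and that $x$ solves (1). The *share* of $j\in S$ is
$$r^S_j=\xi^{jT}x-c(\{j\})\ge0.$$
Write $r^S(P)=\sum_{j\in P}r_j^S$. Since $x$ is feasible for every subset of $S$,
$$R(P)\le r^S(P)\quad\text{for all }P\subseteq S,\qquad R(S)=r^S(S).\tag{5}$$
Thus $R$ is monotone, and splitting a part never increases the regret.

Call $|S|-1$ the *saving* of a nonempty set $S$. A partition has exactly $K$ parts if and only if its total saving is $d$. Non-singleton sets of total saving $d'$ cover at most $2d'$ scenarios.

Both algorithms evaluate a family $\mathcal G$ of subsets that contains all singletons and is closed under taking subsets. They then solve the *restricted problem* of finding the best partition into at most $K$ members of $\mathcal G$. By splitting, we may require exactly $K$ parts.

The restricted problem needs no further calls and can be solved by color coding [1]. For $p=\min\{2d,\ell\}$, one can construct in time $2^{O(p)}\ell\log\ell$ a family of $2^{O(p)}\log\ell$ maps $N\to\{1,\dots,p\}$ such that every $p$-set is colored injectively by one of them [11]. For each map and each set of at least two colors, keep a member of $\mathcal G$ of least regret that is colored bijectively with these colors. Dynamic programming over color sets then finds the best disjoint collection of total saving $d$. When the members of $\mathcal G$ have size $O(d)$, this takes $2^{O(d)}|\mathcal G|\log\ell$ arithmetic operations.

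If the instance is infeasible, so is the restricted problem. In the analysis we therefore fix an optimal partition $\mathcal T$ of finite cost with exactly $K$ parts. Let $r_j$ be the share of $j$ in its part, so that $r(N)=\mathrm{OPT}-\mathrm{WS}$.

### B. The optimal exponent

Fix $t\ge2$ and evaluate all subsets of size at most $t$. If $\ell\le2td$, put $H=N$. Otherwise, for each $p=2,\dots,t$, select $2d$ sets of size $p$ in turn. Each has least regret among the $p$-sets disjoint from the previously selected $p$-sets. Let $H$ be the union of all selected sets.

In both cases $|H|\le2t^2d$. If a set $P$ of size $p\in\{2,\dots,t\}$ avoids $H$, it was available at every step. Each of the $2d$ selected $p$-sets then has regret at most $R(P)$.

**Lemma 2.** Let $u\ge1$ be an integer. For $T\in\mathcal T$ put
$$m_T=|T\setminus H|,\qquad k_T=\max\Big\{0,\Big\lceil\frac{m_T-u}{t-1}\Big\rceil\Big\}.$$
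There is a partition $\mathcal P$ into exactly $K$ parts such that:

(i) each part has at most $u$ scenarios outside $H$;

(ii) each part with more than $t$ scenarios lies in a part of $\mathcal T$;

(iii) $\displaystyle R(\mathcal P)\le r(N)+\sum_{T:\,k_T>0}\frac{k_T}{m_T}\,r(T\setminus H)$.

*Proof.* If $k_T=0$, keep $T$. Otherwise let $a$ have the least share in $T\setminus H$. Keep the set formed by $T\cap H$, the scenario $a$, and $u-1$ further scenarios of $T\setminus H$. Divide the remaining $m_T-u$ scenarios into $k_T$ nonempty sets of size at most $t-1$, and add $a$ to each. Call the resulting sets *pieces*. They avoid $H$ and have size between $2$ and $t$.

The kept set and the pieces of $T$ have total saving $|T|-1$. Their shares sum to
$$r(T)+k_Tr_a\le r(T)+\frac{k_T}{m_T}\,r(T\setminus H).$$
So all kept sets and pieces together have saving $d$. By (5), their total regret is at most the right-hand side of (iii).

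It remains to remove the overlaps. Start with the collection of non-singleton kept sets, and process the pieces one at a time. When a piece $P$ is processed, the collection has saving less than $d$ and covers fewer than $2d$ scenarios. Hence one of the $2d$ disjoint selected sets of size $|P|$ avoids the collection. Add that set, which has the same saving as $P$ and no larger regret.

Finally, add all uncovered scenarios as singletons. Every part is a kept set, a selected set or a singleton, which gives (i) and (ii). □

**Theorem 5.** For fixed $t\ge2$, a $\rho(d,t)$-approximate partition can be found deterministically with $2^{O(d)}\ell^t$ calls and $2^{O(d)}\ell^t\log\ell$ further operations.

*Proof.* Solve the restricted problem for $\mathcal G=\{S:|S\setminus H|\le t\}$, which has at most $2^{|H|}(\ell+1)^t$ members. The partition of Lemma 2 with $u=t$ is feasible for it.

Whenever $k_T>0$, we have $k_T=\lfloor(m_T-2)/(t-1)\rfloor$. Since $m_T\le d+1$, this is at most the number $k$ in (2). Therefore
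$$\frac{k_T}{m_T}\le\frac{k_T}{k_T(t-1)+2}\le\frac{k}{k(t-1)+2},$$
and (iii) gives $R(\mathcal P)\le\rho(d,t)\,r(N)$. □

### C. The optimal dependence on $\ell-K$

To match Theorem 2, we can afford only about $2^d$ of the $2^{|H|}$ subsets of $H$. We list the subsets of least regret. If the list misses a subset we need, then all listed subsets are cheap. The next lemma lets us use two of them to replace many parts.

**Lemma 3.** Let $\mathcal P$ be a partition of $N$ into at least $K$ parts, and let $s\ge1$ be an integer. Every family $\mathcal A$ of at least $2^d(|H|+1)^s$ subsets of $H$ contains sets $A,B$ whose symmetric difference is a union of at least $s$ parts of $\mathcal P$.

*Proof.* Let $\mu$ be the number of parts contained in $H$. Every other part $S$ has $|S\cap H|\le|S|-1$. Hence
$$|H|\le\mu+\sum_{S\in\mathcal P}(|S|-1)\le\mu+d.$$

Call two subsets of $H$ equivalent if their symmetric difference is a union of parts of $\mathcal P$. Each class has $2^\mu$ members, so there are $2^{|H|-\mu}\le2^d$ classes. Some class contains at least $(|H|+1)^s$ members of $\mathcal A$. Fix one such member $A$. The number of sets in the class that differ from $A$ in fewer than $s$ parts is
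$$\sum_{i<s}\binom \mu i\le(|H|+1)^{s-1}.$$
So a suitable $B$ exists. □

Fix an integer $q\ge2$ and put $t=q+1$. Choose a positive integer $L$ with $(3L)^{2t^2}\le2^L$, and put $s=2q(L+2)$. These constants depend only on $q$. The algorithm is given in Figure 1.

> **Algorithm Cheap_Subsets**
>
> 1. Evaluate all subsets of size at most $t$ and construct $H$. Set $b:=\lceil|H|/L\rceil$ and $\mathcal A:=\{\emptyset\}$.
> 2. While $|\mathcal A|<2^d(|H|+1)^s$ and $\mathcal A\ne2^H$: among the inclusion-minimal subsets of $H$ not in $\mathcal A$, add one of least regret to $\mathcal A$.
> 3. Let $\mathcal G$ consist of all sets of size at most $t$, and all sets $S$ with $|S\setminus H|\le q-1$ such that $S\cap H\in\mathcal A$ or $|S\cap H|\le b$.
> 4. Evaluate all members of $\mathcal G$ and solve the restricted problem.

FIG. 1: The approximation scheme. Oracle answers are stored and reused.

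**Theorem 6.** For fixed $q\ge2$, Algorithm Cheap_Subsets finds a $(1+1/q)$-approximate partition with
$$O\big(K^{q+1}+2^dd^{O(1)}K^{q-1}\big)$$
calls and $2^{O(d)}\ell^{q+1}\log\ell$ further operations.

*Proof.* We first count the calls. Each set evaluated in Step 2 is a member of $\mathcal A$ plus one scenario, so this step makes at most $|H||\mathcal A|$ calls. The number of subsets of $H$ of size at most $b$ is at most
$$(3|H|/b)^b\le(3L)^{2t^2d/L+1}\le3L\,2^d .$$
The total number of calls is therefore at most
$$(\ell+1)^{q+1}+|H||\mathcal A|+(|\mathcal A|+3L\,2^d)(\ell+1)^{q-1}.$$
Substituting $\ell=K+d$ gives the stated bound. The families $\mathcal A$ and $\mathcal G$ are closed under taking subsets, and Step 2 takes $2^{O(d)}$ operations. The operation count follows from Section III A.

For the guarantee, apply Lemma 2 with $u=q-1$. Then $k_T=\lfloor m_T/q\rfloor$, and we obtain a partition $\mathcal P$ with
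$$R(\mathcal P)\le r(N)+\frac1q\,r(N\setminus H).\tag{6}$$
If all its parts belong to $\mathcal G$, we are done.

Otherwise take a part $S\notin\mathcal G$. Then $|S|>t$, so $S$ lies in a part of $\mathcal T$ by (ii). Also $C=S\cap H$ is not in $\mathcal A$, by (i). Consequently Step 2 ended with $|\mathcal A|=2^d(|H|+1)^s$. At each iteration, $C$ contained an inclusion-minimal set not yet in $\mathcal A$. Monotonicity and (5) thus give
$$R(A)\le R(C)\le r(H)\qquad\text{for all }A\in\mathcal A.\tag{7}$$

Split each part $P$ of $\mathcal P$ with $|P\cap H|>b$ into $\lceil|P\cap H|/b\rceil$ parts, each with at most $b$ scenarios of $H$. This adds at most $|H|/b\le L$ parts and does not increase the regret. The resulting partition $\mathcal P'$ has between $K$ and $K+L$ parts, all in $\mathcal G$.

We now remove the extra parts. By Lemma 3, there are $A,B\in\mathcal A$ whose symmetric difference is a union of at least $s$ parts of $\mathcal P'$. Give each such part $P$ the weight
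$$r^A(P\cap A)+r^B(P\cap B).$$
By (7), these weights sum to at most $2r(H)$. Let $Z$ be the union of the $L+2$ lightest of these parts. The sets $Z\cap A$ and $Z\cap B$ are disjoint, cover $Z$, and belong to $\mathcal A$. By (5),
$$R(Z\cap A)+R(Z\cap B)\le\frac{L+2}{s}\cdot2r(H)=\frac1q\,r(H).\tag{8}$$

Replace the $L+2$ parts by these two sets, omitting an empty one. We obtain a partition into at most $K$ members of $\mathcal G$. By (6) and (8), its regret is at most $(1+1/q)\,r(N)$. □

### D. Matching bounds

**Corollary 2.** The following hold for deterministic and for randomized algorithms using the subset oracle.

(a) Fix $d\ge1$ and $\rho\ge1$, and let $\tau$ be the least $t$ with $\rho(d,t)\le\rho$. Then $\Theta(\ell^\tau)$ calls are necessary and sufficient for ratio $\rho$.

(b) Fix $0<\varepsilon<1$ and let $q=\lceil1/\varepsilon\rceil$. There is $d_0$ such that the bounds (3) hold for all $K\ge2$ and $d\ge d_0$.

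*Proof.* For (a), note that $\tau$ exists because $\rho(d,d+1)=1$. Apply Theorem 5 with $t=\tau$ and Theorem 1 with $t=\tau-1$.

For (b), we have $1/q\le\varepsilon<1/(q-1)$, so Theorem 6 gives the upper bound. As $d$ grows, $\rho(d,q)$ tends to $1+1/(q-1)$. Hence $\rho(d_1,q)>1+\varepsilon$ for some $d_1$. Theorem 1 and padding give $\Omega(K^{q+1})$ calls for all $d\ge d_1$, with a constant independent of $d$. Theorem 2 with $u=q-1$ gives the second term for all sufficiently large $d$. □

## IV. CONCLUSIONS

For fixed $d=\ell-K$, the $\Theta(\ell^{d+1})$ subsets evaluated by the enumeration in [5, 10] are, up to a constant factor, unavoidable for exact optimization. Allowing a fixed error $0<\varepsilon<1$ caps the exponent at $\lceil1/\varepsilon\rceil+1$. For large $d$, neither this exponent nor the base of the factor $2^d$ can be lowered in the oracle model.

Two gaps remain. The bounds in (3) differ by a factor polynomial in $d$. With a pricing oracle, for $\varepsilon<1/6$ and large fixed $d$, the optimal exponent is only located between $\lceil1/\varepsilon\rceil-3$ and $\lceil1/\varepsilon\rceil+1$. Our lower bounds also leave room for faster algorithms that exploit a particular underlying problem.

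---

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42:844–856, 1995.

[2] J. Araújo, V.A. Campos, C.V.G.C. Lima, V.F. dos Santos, I. Sau, and A. Silva. Dual parameterization of weighted coloring. arXiv:1805.06699, 2018.

[3] D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55:2751–2766, 2010.

[4] C. Buchheim. A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. *Discrete Applied Mathematics*, 285:591–593, 2020.

[5] C. Buchheim and J. Pruente. K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 277:953–963, 2019.

[6] B. Chor, M. Fellows, and D. Juedes. Linear kernels in linear time, or how to save $k$ colors in $O(n^2)$ steps. In *Proceedings of WG 2004*, Lecture Notes in Computer Science 3353, pages 257–269. Springer, 2004.

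[7] R.G. Downey and M.R. Fellows. *Parameterized Complexity*. Springer, 1999.

[8] F.V. Fomin, P.A. Golovach, and K. Simonov. Parameterized $k$-clustering: The distance matters! arXiv:1902.08559, 2019.

[9] J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. *Journal of the ACM*, 51:263–280, 2004.

[10] E. Malaguti, M. Monaci, and J. Pruente. K-adaptability in stochastic optimization. *Mathematical Programming*, 196:567–595, 2022.

[11] M. Naor, L.J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proceedings of FOCS 1995*, pages 182–191, 1995.

[12] G.L. Nemhauser and L.A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3:177–188, 1978.
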